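# Counting the Linear Regions of a ReLU Network Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of counting the linear regions of a ReLU network, in the standard sense of maximal connected sets on which the network is affine. This problem was known to be #P-hard, and NP-hard to approximate. We prove that it is PSPACE-complete. The proof treats linear regions as connected components of a subgraph of the ReLU Transition Graph, and shows that small networks can encode arbitrary reachability problems in that subgraph. With two hidden layers and $s$ neurons, even approximation within a factor $2^{s^{1-\varepsilon}}$ is PSPACE-hard. With unrestricted depth, exact counting is PSPACE-hard for two inputs. Neither "two" can be replaced by "one" unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PSPACE}$. Finally, we show that the minimum number of convex regions is NEXP-hard to compute, so it unconditionally has no polynomial-time algorithm.

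## 1 Introduction

A ReLU network computes a continuous piecewise affine function, and the number of its linear regions is one of the most widely used measures of expressivity [4, 5, 6]. Many algorithms count activation patterns in its place [8, 9]. These quantities differ, because one linear region can contain exponentially many patterns. Wang [3] and Stargalla, Hertrich and Reichman [2] asked how hard the regions themselves are to count. They proved NP- and #P-hardness, but the exact complexity remained undetermined.

We settle this question using the **ReLU Transition Graph** (RTG) of Dhayalkar [1], whose nodes are activation regions and whose edges join regions that share a facet. That work studies the whole graph and shows that it is connected. We keep only the edges across which the affine map does not change. The components of the remaining graph are exactly the linear regions, so counting them is a connectivity problem on an exponentially large graph.

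We make three contributions. First, we show that linear regions can be counted in polynomial space (Theorem 1), and that even very coarse approximation is PSPACE-hard (Theorems 2 and 3). Second, we find the depth and the input dimension at which this hardness begins (Theorem 4 and Corollary 1). Third, we prove that counting convex regions is NEXP-hard (Theorem 5).

These results limit what counting software can do. Unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PSPACE}$, no efficiently constructible mixed-integer program has exactly one feasible binary assignment per linear region. Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with a SAT oracle approximates their number. Both tasks are possible for activation patterns.

## 2 Related Work

**Notions of a Linear Region:** Stargalla et al. [2] distinguish six definitions. Two count activation patterns, and one counts distinct affine maps. We study the other three: open connected regions [4, 6], closed connected regions [5], and convex regions [7].

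**Complexity of Counting:** Wang [3] proved NP-hardness at logarithmic depth and gave an exponential-time algorithm. The closest work is [2]. It proves #P-hardness for one hidden layer and NP-hardness of approximation for two, and gives polynomial-space algorithms for three of the six definitions. We raise the lower bounds to PSPACE and NEXP.

**Enumeration and Approximation:** Activation regions can be counted by mixed-integer programming [8], estimated by hashing [9], or enumerated by traversing their adjacency graph [10]. With one hidden layer they are the cells of a hyperplane arrangement. The recent approximation schemes for no-broken-circuit bases [11] apply to this case by a standard reduction. Theorem 2 shows that a second layer of two neurons rules out such a scheme unless $\mathrm{BPP}=\mathrm{PSPACE}$.

**Reconfiguration and Succinct Graphs:** Our first reductions start from the connectivity problem of Gopalan et al. [12]. The principle that succinct descriptions make graph problems exponentially harder is classical [13]. Theorem 4 uses the series-parallel encoding of formulas in grid graphs, as in [14].

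**Convex Decomposition:** Minimum convex partition is NP-hard for explicitly given polygons with holes [15]. Our proof draws on the accounting of reflex corners in [16] and on non-crossing matchings in drawn graphs [17]. We need face-to-face partitions and exponentially large instances, so we give a full construction.

## 3 Preliminaries and Definitions

Networks are fully connected, with rational weights written in binary. A network has $d$ inputs, $L$ hidden layers and $s$ hidden neurons, and computes $f:\mathbb R^d\to\mathbb R$. We write $t_+=\max(t,0)$. Hardness of computing a count refers to polynomial-time Turing reductions. Hardness of a decision or promise problem refers to many-one reductions.

### 3.1 Definition 1: Activation Cell

Let $V\subseteq\{0,1\}^s$ be the set of activation patterns attained on a full-dimensional set. For $a\in V$, the closure of that set is the *cell* $P_a$, and $f_a$ is the affine map that agrees with $f$ on it. The cells are polyhedra with disjoint interiors that cover $\mathbb R^d$. Given $a$, linear programming decides whether $a\in V$, and both $P_a$ and $f_a$ are computable in polynomial time.

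### 3.2 Definition 2: The RTG and Its Flat Edges

The *RTG* [1] has node set $V$, and joins $a$ to $b$ when $\dim(P_a\cap P_b)=d-1$. We call this edge *flat* if $f_a=f_b$.

### 3.3 Definition 3: Region Counts

- $R_{\rm open}$ is the number of maximal connected open sets on which $f$ is affine. We call these sets *linear regions*.
- $R_{\rm closed}$ is the number of maximal connected closed sets with nonempty interior on which $f$ is affine. These are the components with nonempty interior of the sets $\{f=g\}$, for affine $g$.
- $R_{\rm conv}$ is the least number of $d$-dimensional polyhedra in a polyhedral complex that covers $\mathbb R^d$ and on whose members $f$ is affine.

These are $R_4$, $R_5$ and $R_3$ in [2]. They satisfy $R_{\rm closed}\le R_{\rm open}\le R_{\rm conv}$.

### 3.4 Definition 4: Solution Graph

Let $\psi$ be a CNF formula in which each clause has between one and three literals, on distinct variables. Its *solution graph* has the satisfying assignments in $\{-1,1\}^n$ as nodes, and joins those at Hamming distance one. Let $b(\psi)$ be its number of components. Deciding whether $b(\psi)\ge2$ is PSPACE-complete [12].

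We regard a literal as a linear function $\ell(x)=\pm x_i$. The conjunction $\psi^k$ of $k$ copies on disjoint variables satisfies $b(\psi^k)=b(\psi)^k$.

## 4 Theoretical Framework

We prove the upper bound first. We then treat few layers with many inputs, and finally many layers with two inputs.

### 4.1 Lemma 1: Linear Regions Are Flat Components

*$R_{\rm open}$ is the number of components of the graph on $V$ formed by the flat edges.*

The proof is in Appendix A.1. This is the graph form of a merging rule noted in [2, Section 3.2].

### 4.2 Theorem 1: Counting in Polynomial Space

*$R_{\rm open}$ and $R_{\rm closed}$ are computable in polynomial space, for all depths and input dimensions.*

The proof is in Appendix A.2. The algorithm tests reachability without storing the graph.

### 4.3 Lemma 2: One Layer Encodes a Solution Graph

*Define the one-hidden-layer network*
$$h_\psi(x)=\sum_{i=1}^n\bigl(|x_i-1|+|x_i+1|-|x_i|-1\bigr)+\sum_{C\in\psi}\Bigl(2-|C|-\sum_{\ell\in C}\ell(x)\Bigr)_+ .$$
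*For $1<t<2$, each of the sets $\{h_\psi<t\}$ and $\{h_\psi\le t\}$ has $b(\psi)$ components. Two solutions lie in the same component exactly when they are connected in the solution graph.*

The proof is in Appendix A.3. The RTG of the neurons $(x_i)_+$ is the hypercube. The first sum allows only single flips between its nodes, and the second removes the nodes that violate $\psi$.

### 4.4 Theorem 2: PSPACE-Hardness with Two Hidden Layers

*Fix $\varepsilon\in(0,1)$. Given an integer $K\ge1$ and a network with two hidden layers, the second of width two, it is PSPACE-hard to distinguish*
$$R_{\rm open}\le K\qquad\text{from}\qquad R_{\rm closed}\ge 2^{s^{1-\varepsilon}}K .$$
*In particular, deciding $R_{\rm open}>K$ and deciding $R_{\rm closed}>K$ are PSPACE-complete.*

The proof is in Appendix A.4. A sublevel set of $h_\psi$ is surrounded by many irrelevant regions. The construction replicates the sublevel set exponentially often without replicating its surroundings.

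### 4.5 Theorem 3: Few Regions Are Hard to Recognize

*Fix $\varepsilon\in(0,1)$. For networks with $O(\log s)$ hidden layers, it is PSPACE-hard to distinguish $R_{\rm open}\le s$ from $R_{\rm closed}\ge2^{s^{1-\varepsilon}}$.*

The proof is in Appendix A.5. The hardness therefore does not depend on the threshold $K$ being large.

### 4.6 Lemma 3: Mosaic Lemma

*Fix finitely many networks $g_\tau:\mathbb R^2\to[0,1]$ that vanish outside $[0,1]^2$. Given a Boolean circuit that computes a type $\tau(p)$ for each $p\in\{0,\dots,2^n-1\}^2$, one can construct in polynomial time a network that computes $\sum_p g_{\tau(p)}(x-p)$ on all of $\mathbb R^2$.*

The proof is in Appendix A.6. It combines the standard devices of folding and bit extraction [18].

### 4.7 Theorem 4: PSPACE-Hardness with Two Inputs

*Computing $R_{\rm open}$ is PSPACE-hard for $d=2$.*

The proof is in Appendix A.7.

### 4.8 Corollary 1: Where Hardness Begins

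*The complexity of computing $R_{\rm open}$ is as follows.*

| Architecture | Complexity |
|---|---|
| $d$ and $L$ both fixed | polynomial time |
| $L=1$, or $d=1$ | in #P |
| any fixed $L\ge2$, unrestricted $d$ | PSPACE-complete |
| any fixed $d\ge2$, unrestricted $L$ | PSPACE-complete |

The proof is in Appendix A.8. The first two rows are elementary, and show that the last two are sharp.

### 4.9 Lemma 4: Convex Regions and Matchings

A *polygon* is a compact set bounded by finitely many disjoint simple closed polygonal curves. It may have holes and several components. A corner is *reflex* if its interior angle exceeds $\pi$. A *diagonal* joins two boundary vertices and otherwise lies in the interior. It is *resolving* if both ends are reflex and it splits the angle at each end into two angles less than $\pi$.

The *pyramid* on a triangle with barycentric coordinates $\lambda_i$ is $(\min_i\lambda_i)_+$.

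*Let $U$ be a polygon in the interior of a square $B$, with Euler characteristic $\chi$ and $\rho$ reflex corners. Triangulate $\overline{B\setminus U}$ with $t$ triangles, with $e$ edges on $\partial B$, and with no vertices on $\partial U$ except its corners. If $f$ is the sum of the pyramids on these triangles, then*
$$R_{\rm conv}\ge 3t+e+\chi+\rho/2 .$$
*Equality holds exactly when the reflex corners have a perfect matching by pairwise disjoint resolving diagonals.*

The proof is in Appendix A.9.

### 4.10 Theorem 5: Counting Convex Regions Is NEXP-Hard

*Given an integer $K$ and a network with two inputs, deciding $R_{\rm conv}\le K$ is NEXP-hard.*

The proof is in Appendix A.10. By the time hierarchy theorem, $R_{\rm conv}$ is not computable in polynomial time. It is not computable in polynomial space either, unless $\mathrm{PSPACE}=\mathrm{NEXP}$.

## 5 Worked Examples

We ran no experiments. The following instances can be checked by hand.

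### 5.1 Illustration of Theorem 3

For the formula $(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$, the network of Appendix A.5 has eight nonzero regions and two zero regions. Replacing the second clause by $x_1\vee\neg x_2$ makes the two solutions adjacent, and leaves one zero region. Both networks have nine affine maps, but their region counts are ten and nine.

### 5.2 Illustration of Lemma 4

The hexagon with corners $(0,0),(4,0),(3,2),(4,4),(0,4),(1,2)$ has $\chi=1$ and $\rho=2$. The diagonal across its waist is resolving and cuts it into $\chi+\rho/2=2$ convex pieces. A square with a square hole also has $\chi+\rho/2=2$, but it has no resolving diagonal and needs more pieces.

## 6 Conclusion

Counting activation cells means counting the nodes of the RTG, which is a problem in #P. Counting linear regions means counting its flat components, which is PSPACE-complete. Counting convex regions requires an optimal subdivision of those components, which is NEXP-hard. Under standard complexity assumptions, these often interchanged measures of expressivity therefore have three different computational costs.

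## 7 Limitations

The results concern worst-case networks and exact equality of affine maps. They do not show that typical trained networks are hard. For $R_{\rm conv}$ we prove a lower bound only, and it uses unrestricted depth. The classification in Corollary 1 is for $R_{\rm open}$. We do not determine the complexity of $R_{\rm closed}$ with one hidden layer, or with a fixed number $d\ge2$ of inputs.

## A Appendix

We use the following observation twice.

**(★)** If $f$ is affine on each of $N$ connected open sets whose union is dense, then $R_{\rm open}\le N$. Indeed, the linear regions are disjoint, and each one meets, and therefore contains, one of these sets.

### A.1 Proof of Lemma 1

The interior of each cell lies in one linear region, and each linear region contains such an interior. If $ab$ is flat, then $P_a\cup P_b$ contains a ball around a generic point of $P_a\cap P_b$, and $f$ is affine on that ball. So $a$ and $b$ belong to the same region.

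Conversely, let $W$ be a linear region. Every cell that meets $W$ carries its affine map. Delete from $W$ all intersections $P_a\cap P_b$ of dimension at most $d-2$. The remainder is connected, and is covered by finitely many closed cells. Two cells that meet in the remainder are joined by a flat edge. Hence the cells of $W$ form one flat component. ∎

### A.2 Proof of Theorem 1

Flat adjacency is decidable in polynomial time by linear programming. Nodes have $s$ bits, so flat reachability is decidable in polynomial space by Savitch's theorem [19]. Run through all $a\in V$, and count those that reach no lexicographically smaller node. By Lemma 1, the result is $R_{\rm open}$.

For $R_{\rm closed}$, fix $a$ and put $Y_b=P_b\cap\{f_b=f_a\}$ for $b\in V$. These closed convex sets have union $\{f=f_a\}$. The components of this union correspond to those of the intersection graph of the nonempty $Y_b$, in which adjacency is again a linear program. Count the nodes $a$ that reach, in this graph, no smaller $b$ with the same affine map. Each closed region is counted once. ∎

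### A.3 Proof of Lemma 2

Let $O_v$ be the closed orthant containing $v\in\{-1,1\}^n$. On $O_v$ the first sum equals $\|x-v\|_1$, so $h_\psi$ is convex there. We have four facts.

1. If $v$ satisfies $\psi$, then $h_\psi(v)=0$.
2. If $v$ violates $C$, then $\sum_{\ell\in C}\ell(x)\le-|C|+\|x-v\|_1$. Hence $h_\psi\ge2$ on $O_v$.
3. On $O_v\cap O_w$, every coordinate in which $v$ and $w$ differ vanishes. There $h_\psi$ is at least their Hamming distance.
4. At the midpoint of two adjacent solutions, the clause terms vanish by convexity, and $h_\psi=1$.

Each of the two sublevel sets is therefore a union of nonempty, relatively closed convex sets, one for each solution. Their intersection graph is the solution graph. ∎

### A.4 Proof of Theorem 2

Let $\psi$ have $n$ variables and $m$ clauses. Put $M=3n+m$ and $J=8M$. For $k\ge8$, put $r=Mk$ and $h=h_{\psi^k}$. Then $h$ is affine on each cell of an arrangement of at most $r$ hyperplanes. For $z\in\mathbb R^r$, define
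$$\varphi(z)=1+\frac1{2rJ(J+1)}\sum_{i=1}^r\sum_{j=0}^J|z_i-j|,\qquad f(x,z)=\max\{h(x),\varphi(z)\}.$$
Since $f=\varphi_++(h-\varphi)_+$, it has the stated architecture, with $s=O(M^2k)$.

The hyperplanes $z_i=j$ cut $\mathbb R^r$ into $(J+2)^r$ open boxes $Q$, of which $J^r$ are bounded. Let $\varphi_Q$ be the affine map of $\varphi$ on $Q$. It is nonconstant because $J+1$ is odd. We have $\varphi\ge\varphi_Q$, with equality exactly on $\overline Q$. On the closure of a bounded box, $1<\varphi\le3/2$.

**Case $b(\psi)\ge2$.** For bounded $Q$, the inequalities $f\ge\varphi\ge\varphi_Q$ give
$$\{f=\varphi_Q\}=\{(x,z):z\in\overline Q,\ h(x)\le\varphi(z)\}.$$
This set projects into $\{h\le3/2\}$. It contains a neighborhood of $(v,z)$ for every solution $v$ and every $z\in Q$. By Lemma 2, it has at least $2^k$ components with nonempty interior. Different boxes give different affine maps, so $R_{\rm closed}\ge2^kJ^r$.

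**Case $b(\psi)\le1$.** For each box $Q$, and each open cell $P$ of the arrangement of $h$, put
$$A_Q=\{z\in Q,\ h(x)<\varphi(z)\},\qquad B_P=\{x\in P,\ h(x)>\varphi(z)\}.$$
The function $f$ is affine on each of these open sets. Their union is dense, because no $\varphi_Q$ is constant. Each is connected or empty:

- $B_P$ is convex, since $h$ is affine on $P$ and $\varphi$ is convex.
- Suppose $Q$ is bounded. If $b(\psi)=0$, then $A_Q$ is empty. Otherwise, by Lemma 2, its fibers over $z\in Q$ are connected and all contain one fixed solution.
- Suppose $Q$ is unbounded, and take $(x,z),(x',z')\in A_Q$. Choose $z^*\in Q$ with $\varphi(z^*)$ larger than $\varphi(z)$, $\varphi(z')$ and the maximum of $h$ on $[x,x']$. The polygonal path through $(x,z),(x,z^*),(x',z^*),(x',z')$ stays in $A_Q$.

By (★), $R_{\rm open}\le(J+2)^r+2^r\le K:=2(J+2)^r$.

**The gap.** Since $(1+2/J)^r\le e^{k/4}$,
$$2^kJ^r/K\ge2^{k-1}e^{-k/4}\ge2^{k/2}.$$
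Take $k=M^c$ for a fixed integer $c>2/\varepsilon$. Then $k/2\ge s^{1-\varepsilon}$ for large $M$, which we can ensure by repeating clauses. The reduction runs in polynomial time. Membership in PSPACE follows from Theorem 1. ∎

### A.5 Proof of Theorem 3

Give each clause $C$ an extra input $y_C$, and define
$$u_C=|y_C|+1-\max_{\ell\in C}\ell(x),\qquad f=\max\{0,\max_Cu_C\}.$$
For $m$ clauses, a binary tree of maxima computes $f$ with $O(m)$ neurons and $O(\log m)$ layers. We claim that
$$R_{\rm open}=R_{\rm closed}=b(\psi)+2\sum_C|C|.\tag{1}$$

For $\ell\in C$ and $\sigma=\pm1$, consider the open set defined by three conditions: $\ell$ is the unique largest literal of $C$, $\sigma y_C>0$, and $u_C$ exceeds zero and every other $u_{C'}$. In the coordinate $\sigma y_C$, this is the strict epigraph of a continuous function over a nonempty convex set. It is therefore nonempty and connected. On it $f=\sigma y_C+1-\ell(x)$. These $2\sum_C|C|$ affine maps are distinct and nonzero.

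Together with $W=\{u_C<0\text{ for all }C\}$, these sets have dense union. Take $(x,y)\in W$ and an orthant $O_v$ containing $x$. Each clause has a literal with $\ell(x)>1$, so $v$ is a solution. Within $W$, we can shrink $y$ to zero and then move $x$ straight to $2v$.

If $v,w$ are adjacent solutions, every clause has a literal that is true in both. So the segment from $(2v,0)$ to $(2w,0)$ lies in $W$. Hence $W$ has at most $b(\psi)$ components, and (★) gives the upper bound in (1).

Now suppose $f(x,y)=0$. Every clause has a literal with $\ell(x)\ge1$, so the vectors $v$ with $x\in O_v$ form a subcube of solutions. This assigns a component of the solution graph to each point of $\{f=0\}$. The assignment is locally constant, because the orthants form a finite closed cover. Each component is attained at an interior point $(2v,0)$. This gives the lower bound in (1).

Apply (1) to $\psi^k$, and add unused neurons so that $6mk+1\le s=O(mk)$. If $b(\psi)\le1$, the count is at most $s$. Otherwise it is at least $2^k$. Taking $k$ to be a sufficiently large fixed power of $m$ proves the theorem. ∎

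### A.6 Proof of Lemma 3

Split the sum according to $p\bmod2$. After a translation, it suffices to treat $p=(2j,2j')$ with $0\le j,j'<2^\nu$, where $\nu=n-1$.

For a real input $t$, put $t_\nu=t$ and $y_\nu=|t-2^\nu+\frac12|$. For $i=\nu-1,\dots,0$, put
$$\beta_i=\min\{1,(t_{i+1}-2^{i+1}+1)_+\},\qquad t_i=t_{i+1}-2^{i+1}\beta_i,\qquad y_i=|y_{i+1}-2^i|.$$
If $t\in[2j,2j+1]$, induction shows that the $\beta_i$ are the bits of $j$ and that $t_0=t-2j$. For every real $t$, $y_0$ is the distance from $t$ to the nearest point $2j+\frac12$. Thus $\mu(t)=(\frac12-y_0)_+$ vanishes outside these intervals, and inside them it is the distance to the nearer endpoint.

Apply this to both coordinates $t,t'$. Simulate the circuit with $\min$ for AND and $1-u$ for NOT. This gives values $\kappa_\tau\in[0,1]$, which indicate the type whenever both coordinates lie in their intervals. Let $\Lambda$ be a common integer Lipschitz constant of the $g_\tau$, and output
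$$\sum_\tau\min\{g_\tau(t_0,t_0'),\ \kappa_\tau,\ \Lambda\mu(t),\ \Lambda\mu(t')\}.$$
Outside the squares this is zero. On the square at $p$ it is $g_{\tau(p)}(x-p)$, because $g_\tau$ vanishes on the boundary of the unit square. All operations have small ReLU networks, and carrying values between layers costs a polynomial factor. ∎

### A.7 Proof of Theorem 4

We reduce from the truth of a quantified Boolean formula in prenex form, which is PSPACE-complete [19]. Recursively build a rectangle of *open* and *blocked* unit squares.

- When all variables are assigned, use one square, open exactly when the assignment satisfies the formula.
- For an existential quantifier, stack the two sub-rectangles with a blocked row between them.
- For a universal quantifier, place them side by side with an open column between them.

By induction, a path of side-adjacent open squares crosses the rectangle from left to right exactly when the formula is true.

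Above the rectangle add a blocked row, and above that an open row. Call one square of this top row the *gate*. Add a full open column on each side, and surround everything by a ring of blocked squares. The state of any square is computable in polynomial time from its coordinates.

Place a translate of $(\min\{x_1,1-x_1,x_2,1-x_2\})_+$ on each blocked square, and let $f$ vanish elsewhere. Lemma 3 gives a network for $f$. Its linear regions are the exterior, four regions per blocked square, and one region per component of open squares inside the ring.

Build the network once with the gate blocked and once with it open. Opening the gate removes four regions. It also merges two components exactly when the side columns were not already connected. The two counts therefore differ by four if the formula is true, and by five if it is false. ∎

### A.8 Proof of Corollary 1

For fixed $d$ and $L$, there are $s^{O(dL)}$ cells, and they can be listed layer by layer. Lemma 1 then gives a polynomial-time algorithm.

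For $L=1$, write $f$ as an affine function plus $\sum_Hc_H|\ell_H|$, over distinct hyperplanes $H=\{\ell_H=0\}$ with $c_H\ne0$. Linear regions correspond to feasible strict sign vectors of the $\ell_H$, which linear programming recognizes.

For $d=1$, count the cells whose left endpoint is $-\infty$ or a point where the slope changes. A forward pass computes both one-sided slopes. In both cases the count is in #P.

The last two rows follow from Theorems 1, 2 and 4 by adding identity layers or unused inputs. ∎

### A.9 Proof of Lemma 4

The linear regions of $f$ are the $3t$ open faces of the pyramids, the exterior of $B$, and the components of the interior of $U$. Consider any complex as in Definition 3. Each two-dimensional member lies in the closure of one of these regions. Moreover, a vertex of the complex is a vertex of every member that contains it.

The pyramids require at least $3t$ members.

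Every triangulation vertex on $\partial B$ is an extreme point of a pyramid face, and hence a vertex of the complex. Each of the $e$ boundary edges shares a segment with some exterior member. Such a member meets $B$ in a convex subset of $\partial B$. It cannot share segments with two boundary edges, since a vertex would then lie inside one of its sides. So the exterior requires at least $e$ members.

The members inside $U$ form a complex with support $U$. By Euler's formula, their number is
$$\chi+\tfrac12\sum_v(\deg v-2),$$
where vertices and degrees refer to this subcomplex. All its angles are less than $\pi$. Thus convex corners of $U$ have degree at least two, and all other vertices, including every reflex corner, have degree at least three. This proves the inequality.

Equality forces the corners of $U$ to be the only vertices, with one interior edge at each reflex corner and none at a convex corner. These edges form the required matching.

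Conversely, such a matching cuts $U$ into $\chi+\rho/2$ faces whose angles are all less than $\pi$. These faces are convex. Add the pyramid faces, and cut the exterior along rays from the center of $B$ through its $e$ boundary vertices. No edge is subdivided, so the result is a complex attaining the bound. ∎

### A.10 Proof of Theorem 5

**Step 1: Tiling.** We use the standard tiling form of a computation table [19]. Fix a finite set $T$ of tiles, with horizontal and vertical compatibility relations. An instance assigns a list $A(p)\subseteq T$ to each square of a $2^n\times2^n$ grid. The lists of the first $n$ squares in the bottom row are given as input. Every other list depends only on which sides of the grid the square touches.

The question is whether compatible tiles can be chosen from the lists. For suitable fixed tiles and relations this is NEXP-complete: the rows encode successive configurations of a fixed nondeterministic machine on a padded input.

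**Step 2: A drawn graph.** In each square $p$, draw two vertices joined by parallel edges $e_{p,a}$, one for each $a\in T$.

For neighboring squares $p,q$ and each incompatible pair $(a,b)$, reserve a separate small disc on their common side. Route $e_{p,a}$ and $e_{q,b}$ through this disc so that they cross there. Outside these discs, every edge stays in its own square. Different edges of the same square may cross freely. Give $e_{p,a}$ a self-crossing exactly when $a\notin A(p)$.

A perfect matching chooses one edge per square. It has no crossings, including self-crossings, exactly when it describes a valid tiling.

The picture in a square depends only on its list and on which neighbors exist. There are finitely many pictures, and all choices below are made once for each. We may assume that edges are smooth, and that they cross the sides of squares perpendicularly at fixed rational points.

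**Step 3: Rooms and corridors.** Redraw each crossing as two perpendicular diameters of a small disc. Let the edges at each vertex leave along radii in the interior of a small quarter disc. Cutting at these discs and at the sides of the squares leaves disjoint arcs. In the middle of each arc, place one more disc, called a *switch*, in which the arc is a diameter.

Call these diameters and radii *chords*, and call their ends on the circles *terminals*. Beside each terminal $v$, choose a point $v'$ on the circle at a small distance $w$. At crossings and vertices, $v'$ follows $v$ counterclockwise. At switches, we choose the side later.

Each disc gives a convex *room*: the convex hull of its points $v'$ and of an inscribed square whose corners include its terminals. For a quarter disc, take the hull of its three corners and all its points $v,v'$.

The side $vv'$ of a room is a *door*, and $v'$ is its *starting end*. The door makes an acute angle with the chord at $v$. Wherever an edge crosses the side of a square, put a door of length $w$ along that side. By a fixed rule, one of its ends is the starting end for one square, and the other for the other square.

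Each remaining arc joins two doors. Replace it by a smooth band of width $w$ that leaves both doors perpendicularly. Make the arcs curved and $w$ small, so that the bands are disjoint except at shared doors and no segment passes through a whole band.

Join the two starting ends by a fine zigzag whose vertices alternate between the borders of the band. Extend it by the two doors. The triangles spanned by three consecutive vertices of this sequence form a *corridor*.

Let $U_0$ be the union of the rooms and corridors. *Mark* all chords, doors and zigzag segments, and call their endpoints *nodes*. Each drawn edge has become a path of marked diagonals of $U_0$.

Moving a door of a switch to the other side of its terminal moves the starting end to the other border of the band. This changes the parity of the zigzag. Use this freedom to put an odd number of marked segments between any two consecutive items of the following kinds: chords at vertices, chords at crossings, and doors on sides of squares. This choice is made within each square.

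Every path now has odd length, and all those items occupy odd positions. A perfect matching of the nodes uses either all odd positions or all even positions of each path. Only the two chords in a crossing room cross. Hence **the nodes have a perfect matching by disjoint marked segments exactly when the tiling exists.**

**Step 4: Two geometric properties.** Let $\Gamma_v$ be the closed cone spanned by the marked segments at a node $v$. For sufficiently fine zigzags, the following hold.

*(P1) Each marked segment splits the angle of $U_0$ at either end into two angles less than $\pi$. Corners that are not nodes are convex.*

As the zigzag becomes finer, its segments become perpendicular to the borders, and consecutive segments become parallel. At a node outside the rooms, both angles therefore tend to $\pi/2$. At $v'$, they tend to $\pi/2$ and to the angle of the convex room. The same is true for the door at a terminal $v$.

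For the chord at $v$, one angle lies within the room, and the other tends to an acute angle plus $\pi/2$. All remaining vertices are convex corners of rooms. This proves (P1).

*(P2) A diagonal of $U_0$ that joins nodes $u,v$ and lies in both $\Gamma_u$ and $\Gamma_v$ is marked.*

Suppose $u$ is neither a terminal nor the center of a quarter disc. Its two marked segments are sides of a corridor triangle whose third side lies on $\partial U_0$. A diagonal in $\Gamma_u$ must end on that third side, so it is one of the two marked segments. The same argument applies to $v$.

Otherwise $u$ and $v$ lie in the same room, since no segment passes through a whole corridor. Opposite terminals are joined by a chord, as are a center and a terminal. In a crossing room or a quarter disc, the cone at a terminal contains only the corners met counterclockwise up to the other end of its chord. For any other pair of terminals, one is therefore outside the cone of the other. This proves (P2).

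These arguments survive small perturbations, so we may take all vertices rational, keeping the doors between squares on their sides.

**Step 5: Making the marked segments the only resolving diagonals.** At a node, measure directions so that the interior of $U_0$ is the sector $(0,\alpha)$. Let $\theta_1\le\theta_2$ be the extreme marked directions. By (P1), $\theta_2<\pi$ and $\alpha-\theta_1<\pi$. For small $\delta>0$, enlarge the sector to
$$(\theta_2-\pi+\delta,\ \theta_1+\pi-\delta).\tag{2}$$
Its angle lies strictly between $\pi$ and $2\pi$. The directions that split it into two angles less than $\pi$ are exactly those in $(\theta_1-\delta,\theta_2+\delta)$.

Realize (2) by attaching a thin convex trapezoid outside every side of $U_0$, with the required base angles. At corners that are not nodes, use base angle $\delta$. Make the trapezoids thin enough to lie within distance $\delta$ of their bases and to meet one another only at common base endpoints. Slightly decreasing $\delta$ at individual corners makes all vertices rational.

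Call the resulting polygon $U$. Its reflex corners are exactly the nodes, and every marked segment is resolving. We claim that, for one sufficiently small $\delta$ independent of the instance, no other diagonal is resolving.

Suppose otherwise, and let $\delta\to0$. There are finitely many local pictures, so we may fix one end of the offending diagonal and the picture within distance four of it. A segment in $U_0$ lies in at most two adjacent squares, and so has length less than three. The offending diagonals must eventually have length less than three too, since otherwise their initial parts would have a limit of length three in $U_0$.

We may therefore fix the other end as well. The resulting segment lies in $U_0$ and in both closed cones. It starts into the interior of $U_0$. It passes through no vertex of $U_0$, since those vertices remain on $\partial U$. It is thus a diagonal of $U_0$, and is marked by (P2). This contradiction proves the claim.

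**Step 6: The network.** The exterior of the sector (2) contains the direction opposite to every marked segment. Consequently $U$ meets the sides of the squares only in doors, whose ends are corners of $U$.

In each square, triangulate the closure of the complement of $U$ without new vertices. These triangulations agree along common sides and satisfy the hypothesis of Lemma 4. The triangulation of a square is determined by the pictures in it and in its neighbors, so there are finitely many types. Let $g_\tau$ be the sum of the pyramids for type $\tau$. Lemma 3 constructs a network for the whole sum in polynomial time.

The number $K=3t+e+\chi+\rho/2$ is a sum of contributions determined by the types of the squares. For $\chi$, add the Euler characteristics within the squares and subtract one for each shared door. Apart from $O(n)$ exceptional squares, a type depends only on the position of the square relative to the boundary. So $K$ is computable in polynomial time.

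By Lemma 4 and Steps 3 and 5, $R_{\rm conv}\le K$ exactly when the tiling exists. ∎
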